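# A Short Proof of Ball Convergence for Chebyshev-Type Schemes in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regmi, Argyros and George proved a ball convergence theorem for a family of Chebyshev-type schemes near a simple zero, under generalized Lipschitz conditions on the first derivative. We give a shorter proof, with the same hypotheses and radius and with error bounds at least as tight. The second substep is treated as the first with its scalar parameter replaced by an operator, and one mean value inequality then yields both error bounds and uniqueness. Uniqueness holds among zeros joined to the solution by a segment in the domain. The original proof uses this proviso without stating it, and an example shows that it cannot be omitted. The same inequality also handles the two-step Newton scheme.

**Keywords:** Banach space; Chebyshev-type scheme; ball convergence; mean value inequality

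## 1. Introduction

Let $B_1,B_2$ be nonzero Banach spaces, let $D\subset B_1$ be open, and let $G:D\to B_2$ be continuously Fréchet differentiable. We wish to approximate a solution $p$ of
$$G(x)=0. \tag{1}$$
Write $\Gamma_n=G'(x_n)^{-1}$ and fix a scalar $\alpha\ne0$, which may be complex if the spaces are. Regmi, Argyros and George [1] studied the following iterations.

**Chebyshev-type scheme:**
$$y_n=x_n+\alpha\Gamma_nG(x_n),\qquad x_{n+1}=x_n-\frac1{2\alpha}\Gamma_n\big[(2\alpha-1)G'(x_n)+G'(y_n)\big]\Gamma_nG(x_n). \tag{2}$$

**Simplified Chebyshev-type scheme** (the case $\alpha=-1$):
$$y_n=x_n-\Gamma_nG(x_n),\qquad x_{n+1}=y_n+\frac12\Gamma_n\big[G'(y_n)-G'(x_n)\big]\Gamma_nG(x_n). \tag{3}$$

**Two-step Newton scheme:**
$$y_n=x_n-\Gamma_nG(x_n),\qquad x_{n+1}=y_n-\Gamma_nG(y_n). \tag{4}$$

Their main result [1, Theorem 1] gives a convergence radius, error bounds and a uniqueness region for (2). Its hypotheses involve only $G'$, so it applies to functions whose higher derivatives are unbounded. Related local analyses appear in [2,3].

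The proof in [1] is elementary. It uses three integral representations: one for $G(x)$, one for the Newton remainder, and one for the average of $G'$ between two zeros. It decomposes the error of each substep separately, and it inverts both $G'(x)$ and that average. The proof below needs one integral inequality, one decomposition and one inversion. No separate estimate of $G(x)$ is required.

The tools are classical. The map $z\mapsto z-PG(z)$, with $P$ a fixed linear operator, is the parallel-chord map [4]. Radii of attraction are obtained from the derivative of an iteration map in [5]. Viewing a step as a perturbed Newton step comes from the theory of inexact Newton methods [6]. In that theory, the closest result to our estimate (11) that we know is [7, Lemma 13], which is stated in $\mathbb R^n$ under a majorant condition and assembled from separate bounds on the inverse, the remainder and the Newton step. Proving uniqueness by one chord step follows Wang [8]; see also [9] for uniqueness balls. Our contribution is to obtain the whole theorem of [1] from a single inequality for the chord map.

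One correction to the statement in [1] is needed. Its uniqueness proof integrates along the segment between two zeros, although $D$ is only assumed open. We state explicitly that this segment lies in $D$, which is automatic when $D$ is convex. Without this proviso the assertion is false (Example 2). The convergence assertions need no additional assumption.

We write $U(x,r)$ and $\bar U(x,r)$ for the open and closed balls, and $[p,x]$ for the segment from $p$ to $x$. Besides the fundamental theorem of calculus, the proofs use only Banach's lemma: a bounded operator $T$ on a Banach space with $\|I-T\|\le q<1$ is invertible, and $\|T^{-1}\|\le1/(1-q)$.

Section 2 contains the proofs, Section 3 two examples, and Section 4 the conclusions.

## 2. Ball Convergence

We first recall the functions and radii of [1], in abbreviated form. Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and assume that $\omega_0(t)=1$ has a least positive solution $R_0$. Let $\omega,\omega_1:[0,R_0)\to[0,\infty)$ be continuous and nondecreasing. For $0\le s<R_0$ put
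$$a(s)=\frac{\int_0^1\omega((1-\tau)s)\,d\tau}{1-\omega_0(s)},\qquad b(s)=\frac{\int_0^1\omega_1(\tau s)\,d\tau}{1-\omega_0(s)}, \tag{5}$$
$$g^1_\alpha=a+|1+\alpha|\,b,\qquad c_\alpha(s)=\frac{\omega_0(s)+\omega_0(g^1_\alpha(s)s)}{2|\alpha|(1-\omega_0(s))},\qquad g^2_\alpha=g^1_\alpha+c_\alpha b. \tag{6}$$
All these functions are nondecreasing. The conditions (A) are as follows.

**(A1)** $p\in D$, $G(p)=0$, and $G'(p)$ has a bounded inverse.

**(A2)** $\|G'(p)^{-1}(G'(x)-G'(p))\|\le\omega_0(\|x-p\|)$ for all $x\in D$.

**(A3)** For all $x,y\in D\cap U(p,R_0)$,
$$\|G'(p)^{-1}(G'(y)-G'(x))\|\le\omega(\|y-x\|),\qquad \|G'(p)^{-1}G'(x)\|\le\omega_1(\|x-p\|).$$

**(A4)** For $i=1,2$, the equation $g^i_\alpha(s)=1$ has a least solution $R^i_\alpha$ in $(0,R_0)$, and $U(p,R_\alpha)\subset D$, where $R_\alpha=\min\{R^1_\alpha,R^2_\alpha\}$.

**(A5)** Some $S_\alpha\ge R_\alpha$ satisfies $\int_0^1\omega_0(\tau S_\alpha)\,d\tau<1$.

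Put $D_1=D\cap\bar U(p,S_\alpha)$ and $e_n=\|x_n-p\|$. By (A4) and monotonicity,
$$g^1_\alpha(s)<1\quad\text{and}\quad g^2_\alpha(s)<1\qquad(0\le s<R_\alpha). \tag{7}$$

**Theorem 1.** *Assume (A), and let $x_0\in U(p,R_\alpha)$. Then scheme (2) is well defined, its iterates stay in $U(p,R_\alpha)$, and $x_n\to p$. For all $n\ge0$,*
$$\|y_n-p\|\le g^1_\alpha(e_n)e_n\le e_n, \tag{8}$$
$$e_{n+1}\le\big(a(e_n)+c_\alpha(e_n)b(e_n)\big)e_n\le g^2_\alpha(e_n)e_n\le e_n, \tag{9}$$
*and the last inequality in each line is strict when $x_n\ne p$. Moreover, $p$ is the only zero $x\in D_1$ of $G$ with $[p,x]\subset D$. In particular, it is the only zero in $D_1$ if $D$ is convex, or star-shaped about $p$.*

**Proof.** Replacing $G$ by $G'(p)^{-1}G$ does not change the zeros, the iterates or the conditions, so assume $G'(p)=I$.

Let $[p,x]\subset D$, and write $s=\|x-p\|$ and $z_\tau=p+\tau(x-p)$. For any bounded linear operator $P$ on $B_1$, the map $z\mapsto z-PG(z)$ fixes $p$ and has derivative $I-PG'(z)$. Integration along $[p,x]$ gives
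$$\|x-PG(x)-p\|\le s\int_0^1\|I-PG'(z_\tau)\|\,d\tau. \tag{10}$$

If $x\in D_1$ and $G(x)=0$, then $P=I$ and (A2) give $s\le s\int_0^1\omega_0(\tau S_\alpha)\,d\tau$. Hence $s=0$ by (A5), which proves uniqueness.

If $s<R_0$, then (A2) and Banach's lemma show that $\Gamma=G'(x)^{-1}$ exists and $\|\Gamma\|\le1/(1-\omega_0(s))$. Take $P=(I+K)\Gamma$, with $K$ any bounded linear operator on $B_1$. Since
$$I-PG'(z_\tau)=\Gamma\big(G'(x)-G'(z_\tau)\big)-K\Gamma G'(z_\tau),$$
(10) and (A3) give
$$\|x-(I+K)\Gamma G(x)-p\|\le\big(a(s)+\|K\|\,b(s)\big)s. \tag{11}$$

Now let $x=x_n\in U(p,R_\alpha)$. The points $y_n$ and $x_{n+1}$ both have the form $x-(I+K)\Gamma G(x)$, with
$$K=-(1+\alpha)I\qquad\text{and}\qquad K=\frac1{2\alpha}\Gamma\big(G'(y_n)-G'(x_n)\big),$$
respectively. For the first choice, (11) and (7) give (8), so $y_n\in D$. For the second, (A2) at $x_n$ and $y_n$, together with (8), gives $\|K\|\le c_\alpha(e_n)$, so (11) and (7) give (9). By induction all iterates exist and $e_n\le e_0$. Therefore $e_n\le g^2_\alpha(e_0)^ne_0\to0$. $\square$

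**Remark 1.**

1. The bound stated in [1] is $e_{n+1}\le g^2_\alpha(e_n)e_n$. The first bound in (9) omits the term $|1+\alpha|b$ from this ratio. If $\omega_0(0)=\omega(0)=0$, it shows superlinear convergence for every $\alpha$ for which (A) holds.

2. Differentiability of $G$ suffices, without continuity of $G'$. Each use of (10) bounds its integrand by a continuous function of $\tau$. One may therefore use the following form of the mean value inequality [10, (8.5.1)]: if $f:[0,1]\to B_1$ is differentiable and $\|f'\|\le m$ with $m$ continuous, then $\|f(1)-f(0)\|\le\int_0^1m(\tau)\,d\tau$.

Setting $\alpha=-1$ gives the result for the simplified scheme.

**Theorem 2.** *If (A) holds with $\alpha=-1$ and $x_0\in U(p,R_{-1})$, then all conclusions of Theorem 1 hold for scheme (3).*

Scheme (4) applies one chord map twice, so (10) covers it as well. Put $c=c_{-1}$ and $\tilde g=2ac$.

**Theorem 3.** *Assume (A1)–(A3). Let $0<r\le R_0$ be such that $U(p,r)\subset D$, and $a<1$ and $\tilde g<1$ on $[0,r)$. For $x_0\in U(p,r)$, scheme (4) is well defined, stays in $U(p,r)$ and converges to $p$, with*
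$$\|y_n-p\|\le a(e_n)e_n,\qquad e_{n+1}\le\tilde g(e_n)e_n. \tag{12}$$
*Furthermore,*
$$\tilde g(s)\le\tfrac23\,g^2_{-1}(s)\qquad\text{whenever }0\le s<R_0\text{ and }a(s)\le1. \tag{13}$$
*In particular, one may take $r=R_{-1}$ if (A4) holds with $\alpha=-1$.*

**Proof.** Again assume $G'(p)=I$, and let $x_n\in U(p,r)$. The first bound in (12) is (11) with $K=0$. For $z\in[p,y_n]$, this bound and (A2) give
$$\|I-\Gamma_nG'(z)\|=\|\Gamma_n(G'(x_n)-G'(z))\|\le2c(e_n).$$
The second bound is now (10) with $x=y_n$ and $P=\Gamma_n$. By induction, $e_n\le\tilde g(e_0)^ne_0\to0$.

Condition (A3) at $x=p$ gives $\omega_1\ge1$. Thus, wherever $a\le1$, we have $c\le\omega_0/(1-\omega_0)\le b-1$, and so
$$g^2_{-1}=a+cb\ge a+c+c^2\ge a(1+c+c^2)\ge3ac.$$
This is (13), and the last assertion follows from (7). $\square$

**Remark 2.** For scheme (4), the ratio used in [1, Theorem 3] is
$$\bar g_2(s)=\big(1+2c(s)\,b(a(s)s)\big)a(s).$$
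Since $b\ge1$, we have $\tilde g\le\bar g_2$ wherever the latter is defined. Hence Theorem 3 contains the convergence assertions of that result.

The comparison of (3) and (4) in [1, Remark 2] rests on the inequality $\bar g_2\le g^2_{-1}$, which does not always hold. At $s=R^1_{-1}$ we have $a(s)=1$ and $\bar g_2(s)-g^2_{-1}(s)=b(s)c(s)$, which is positive if $\omega_0(s)>0$. Inequality (13) supplies the intended conclusion: the radius guaranteed for (4) is at least that guaranteed for (3), and the guaranteed error ratio is no larger. This is a comparison of bounds, not of the actual errors.

## 3. Numerical Examples

In both examples $B_1=B_2=\mathbb R$, $p=0$, $\alpha=-1$, $\omega_0(t)=\omega(t)=t$ and $\omega_1(t)=1+t$. Then $R_0=1$ and
$$a(s)=\frac{s}{2(1-s)},\qquad b(s)=\frac{2+s}{2(1-s)},\qquad c(s)=\frac{s(2-s)}{4(1-s)^2}.$$
Thus $R^1_{-1}=2/3$, and (A5) holds exactly when $R_{-1}\le S_{-1}<2$.

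**Example 1.** Let $D=\mathbb R$ and $G(x)=x+x^2/2$. The conditions (A) hold. Solving $g^2_{-1}(s)=1$ and $\tilde g(s)=1$ gives the radii in Table 1. The second zero $x=-2$ shows that the strict inequality in (A5) cannot be weakened.

**Table 1.** Guaranteed radii for Example 1.

| Scheme | Equation for the radius | Radius |
|---|---|---|
| (3), Theorem 2 | $11s^3-32s^2+32s-8=0$ | $0.368\ldots$ |
| (4), Theorem 3 | $3s^3-10s^2+12s-4=0$ | $0.530\ldots$ |

**Example 2.** Let $D=(-1,1)\cup(1,2)$, with $G(x)=x$ on the first interval and $G(x)=x-3/2$ on the second. Since $G'\equiv1$ and $\bar U(0,R_{-1})\subset D$, the conditions (A) hold with $S_{-1}=7/4$. Both $0$ and $3/2$ are zeros of $G$ in $D_1$. Uniqueness in all of $D_1$ therefore fails for general open sets, and the segment proviso in Theorem 1 cannot be dropped.

## 4. Conclusions

Under the conditions (A), the convergence radius and error bounds of [1] follow from the mean value inequality for $z\mapsto z-PG(z)$. Two choices of $P$ give the two substeps of (2). A third gives uniqueness among the zeros in $D_1$ joined to $p$ by a segment in $D$. The same inequality gives scheme (4) a guaranteed radius and error bound at least as good as those of scheme (3).
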